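# Secure State Estimation with Mobile Byzantine Sensors: Exact Minimax Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state is measured $k$ times by $m$ heterogeneous sensors in Gaussian noise. At every step an adversary selects $p$ sensors, reads them, and overwrites up to $q\ge1$ of them arbitrarily. Existing optimality theory requires the selected set to be constant, and we remove this requirement. Consistent estimation is possible if and only if the system is $2p$-observable, and the minimax error is then of order $k^{-1/(4p+2)}$. We determine in closed form the limit of the minimax error probability and the leading term of the optimal error exponent. Both depend on how many sensors are read, and not on how many are overwritten. We also obtain matching bounds for every budget of switches and for the filtering of linear stochastic systems.

## I. Introduction

Secure state estimation asks how well a state can be recovered when some sensors report arbitrary values. Much of the theory assumes that the compromised set never changes. Under this assumption, $2q$-observability characterizes exact recovery without noise [2], and resilient estimators are available for Gaussian [3] and bounded [4] noise. Ren, Mo, Chen and Johansson [1] found the optimal exponential decay rate of the probability of an error larger than $\delta$ for a static state. Their rate is proportional to $\delta^2$ and is attained from the time-averaged measurements. They point out that their argument, like the earlier estimators, fails if the compromised set varies with time.

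Time-varying sets have been studied through exact decoding in noiseless systems [5], bounded errors under bounded noise [6], and filtering and detection algorithms under stochastic noise [7], [8]. To our knowledge, it has remained open whether noise can be averaged out against an arbitrary moving attack, and how fast.

Robust statistics suggests that it cannot. A moving attacker can contaminate a constant fraction of every sensor's record, and such contamination causes an irreducible bias [9]. The same is true under a total budget of corrupted entries [10]. Consistency is known to return, at a logarithmic rate, when the outliers are restricted to be mean shifts [11].

In this paper we show that there is no irreducible bias, although the injected values are unrestricted. Our contributions are the following.

1. Consistency holds exactly under $2p$-observability, and the minimax mean squared error (MSE) is of order $k^{-1/(2p+1)}$ (Theorem 1).
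2. The minimax probability of an error larger than $\delta$ is asymptotically $Q(\gamma\sqrt k\,\delta^{2p+1})$, where $Q$ is the Gaussian tail and $\gamma$ is explicit. The optimal exponent is $(\gamma^2/2+o(1))\delta^{4p+2}$ (Theorem 2).
3. With at most $s$ switches, the minimax MSE is of order $\min\{(s+1)/k,\ k^{-1/(2p+1)}\}$ (Theorem 3).
4. For a linear stochastic system sampled $k$ times per unit time, the minimax filtering MSE is of order $k^{-1/(2p+2)}$ (Theorem 4).

The performance metric, and the use of the Chebyshev center of a set of consistent states, come from [1]. The lower bounds use Le Cam's two-point method [14] with moment matching. Moment matching produces the same power $1/(4p+2)$ in the different problem of estimating a mixture with $p+1$ components [12], [13].

*Organization:* Section II formulates the problem. Section III gives the optimal estimators and attack. Section IV treats limited mobility and dynamic systems, Section V gives examples, and Section VI concludes. The proofs are in the appendices.

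*Notations:* The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_0$ counts nonzero entries. For a vector $u$ and an index set $S$, we write $u^S=\prod_{i\in S}u_i$. The Chebyshev center of a bounded set is the center of its smallest enclosing ball, whose radius is $\operatorname{rad}(\cdot)$. The density of $\mathcal N(b,I)$ is $\varphi_b$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the system and on fixed design parameters. They never depend on $k$, $\delta$, $s$, the state or the attack. Throughout,
$$d\triangleq 2p+1 .$$

## II. Problem Formulation

### A. System Model

The state is $x\in\mathbb R^n$. At time $t$, sensor $i\in\{1,\dots,m\}$ measures $z_i(t)$ and the fusion center receives $y_i(t)$, where
$$z_i(t)=H_ix+w_i(t),\qquad y_i(t)=z_i(t)+a_i(t).\tag{1}$$
The $w_i(t)$ are independent standard Gaussian variables. A sensor with variance $W_i$ is covered by replacing $H_i$ with $H_i/\sqrt{W_i}$. Let $H$ be the matrix with rows $H_i$.

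**Assumption 1 ($(p,q)$-attack).** Let $1\le q\le p\le m$. The attacker knows $x$, $H$ and the estimator. Let $\mathcal F_t$ be generated by $z(1),\dots,z(t)$ and the attacker's private randomness, which is independent of the noise. At time $t$ the attacker

1. selects an $\mathcal F_{t-1}$-measurable set $\mathcal C(t)$ of at most $p$ sensors;
2. chooses $a(t)$ from $\mathcal F_{t-1}$ and $(z_i(t))_{i\in\mathcal C(t)}$, with support in $\mathcal C(t)$ and $\|a(t)\|_0\le q$.

The designer knows $p$. A *switch* is a time with $\mathcal C(t+1)\ne\mathcal C(t)$. The attacks of [1] have $p=q$ and no switches.

**Definition 1.** The matrix $H$ is *$2p$-observable* if $\|Hv\|_0\ge d$ for all $v\ne0$.

In that case, compactness of the unit sphere gives $c_0>0$ such that, for every $v$,
$$|H_iv|\ge c_0\|v\|\quad\text{for at least $d$ indices } i.\tag{2}$$

### B. Performance Metric

An estimator $f$, possibly randomized, maps $y(1),\dots,y(k)$ to $\hat x$. Following [1], let
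$$e(f,k,\delta)=\sup_{x,\ \text{attacks}}\mathbb P(\|\hat x-x\|>\delta),\qquad r(f,\delta)=\liminf_{k\to\infty}\frac{-\log e(f,k,\delta)}{k}.\tag{3}$$
Put $e^*(k,\delta)=\inf_fe(f,k,\delta)$ and $r^*(\delta)=\sup_fr(f,\delta)$. Similarly, let $\mathrm{MSE}(k)=\inf_f\sup\mathbb E\|\hat x-x\|^2$. We write $\mathrm{MSE}(k,s)$ when attacks are limited to $s$ switches.

### C. Problems of Interest

1. *Feasibility.* When can the error be driven to zero?
2. *Performance limit.* What is the smallest error probability, and which estimator attains it?
3. *Mobility and dynamics.* How does the limit change if the attacker moves rarely, or if the state moves too?

## III. Optimal Estimator

Except in the first part of Theorem 1, $H$ is assumed $2p$-observable.

### A. Cross Moments and Inconsistency

The attacker can bias the average of every sensor. It cannot bias a centered product of more than $p$ simultaneous measurements.

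**Lemma 1.** *Let $|S|\ge p+1$. For $i\in S$, let $\phi_i$ be a bounded function determined by $\mathcal F_{t-1}$, with $\mathbb E[\phi_i(z_i(t))\mid\mathcal F_{t-1}]=0$. Then under every attack,*
$$\mathbb E\Big[\prod_{i\in S}\phi_i(y_i(t))\,\Big|\,\mathcal F_{t-1}\Big]=0 .$$

To obtain bounded functions, we clip the data around a rough estimate. Let $\operatorname{dec}(y)$ minimize $\min_{|\mathcal I|=m-p}\|y_{\mathcal I}-H_{\mathcal I}x'\|$ over $x'$. The *pilot* $\bar x$ is the mean of $\operatorname{dec}(y(t))$ over an initial window of length $k_0$.

**Lemma 2.** *If $\|a\|_0\le p$, then $\|\operatorname{dec}(Hx+w+a)-x\|\le2\|w\|/c_0$. Moreover, $\mathbb E\|\bar x-x\|^4\le C$ and $\mathbb P(\|\bar x-x\|>4\sqrt m/c_0)\le e^{-k_0/2}$.*

Let $\mathcal B$ be the closed ball with center $\bar x$ and radius $R=1+4\sqrt m/c_0$. Fix $L>R\max_i\|H_i\|$, let $\operatorname{clip}$ be the projection onto $[-L,L]$, and let $w_0\sim\mathcal N(0,1)$. For $l\in\{1,2\}$, define
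$$v_i(t)=\operatorname{clip}(y_i(t)-H_i\bar x),\qquad \theta_{i,l}(x')=\mathbb E_{w_0}\big[\operatorname{clip}(H_i(x'-\bar x)+w_0)^l\big],$$
$$\xi_{i,l}(t,x')=v_i(t)^l-\theta_{i,l}(x').$$
We omit $l$ when $l=1$. The function $u\mapsto\mathbb E\operatorname{clip}(u+w_0)$ has derivative $\mathbb P(|u+w_0|<L)$. Hence, for $x',x''\in\mathcal B$,
$$\theta_i(x'')-\theta_i(x')=\kappa_iH_i(x''-x')\quad\text{for some }\kappa_i\in[\kappa,1],\tag{4}$$
where $\kappa>0$ is deterministic and tends to $1$ as $L\to\infty$.

Let $\langle\cdot\rangle_{\mathcal T}$ denote the time average over a window $\mathcal T$ that follows the pilot window. The *inconsistency* of $x'$ is
$$D_{\mathcal T}(x')=\max_{p+1\le|S|\le2d}\ \max_{l\in\{1,2\}^S}\Big|\Big\langle\prod_{i\in S}\xi_{i,l_i}(t,x')\Big\rangle_{\mathcal T}\Big|.\tag{5}$$
It is computable from a number of running sums that does not grow with $k$. By Lemma 1 and the Azuma–Hoeffding inequality, the true state satisfies
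$$\mathbb P(D_{\mathcal T}(x)>\epsilon)\le Ce^{-c|\mathcal T|\epsilon^2}.\tag{6}$$

The following deterministic lemma describes data that are consistent with two states at once.

**Lemma 3.** *Let $\langle\cdot\rangle$ average over finitely many vectors $\xi\in\mathbb R^m$, and let $\alpha\in\mathbb R^m$. Suppose that*
$$|\langle\xi^S\rangle|\le\epsilon\quad\text{and}\quad|\langle(\xi-\alpha)^S\rangle|\le\epsilon\qquad\text{whenever }p+1\le|S|\le d.$$
*Then, with $C$ depending only on $p$ and an upper bound on $\|\alpha\|$:*

*(a) $|\alpha^{T\setminus J}\langle\xi^J\rangle|\le C\epsilon$ for $|T|=d$ and all $J\subseteq T$, including $J=\emptyset$;*

*(b) $\big|\sum_{i\in S}\alpha^{S\setminus\{i\}}(\langle\xi_i\rangle-\alpha_i/2)\big|\le C\epsilon$ for $|S|=2p$;*

*(c) $\big|\langle\xi^T\rangle-\langle(\xi-\alpha)^T\rangle-(-1)^p\binom{2p}{p}^{-1}\alpha^T\big|\le C\epsilon\|\alpha\|$ for $|T|=d$.*

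Part (a) forces two consistent states to be close. Part (b) makes them mirror images about the mean of the data, so there can be only two well-separated candidates. Part (c) identifies the statistic that distinguishes them.

### B. Least Favorable Attack and Optimal Rate

Define
$$\sigma(b)=\frac{4^p}{\binom{2p}{p}}\Big(\sum_{|T|=d}\ \prod_{i\in T}b_i^2\Big)^{1/2},\qquad \gamma=\min_{\|v\|=1}\sigma(Hv).\tag{7}$$
Notice that $\gamma>0$ exactly when $H$ is $2p$-observable.

**Lemma 4.** *For every $b\in\mathbb R^m$ with $\beta=\|b\|$ small enough, a memoryless $(p,1)$-attack turns $\varphi_b$ into a positive density $\mu_b$ with the following properties. Let*
$$\rho_b=\int\sqrt{\mu_b\mu_{-b}},\qquad \ell=\tfrac12\log(\mu_b/\mu_{-b}),$$
*and let $\bar{\mathbb E}$ be expectation under the density $\sqrt{\mu_b\mu_{-b}}/\rho_b$. Under this density $\ell$ is symmetric, and*
$$\bar{\mathbb E}\ell^2=\sigma(b)^2+O(\beta^{2d+1/2}),\qquad \bar{\mathbb E}\ell^4=O(\beta^{4d}),\qquad -\log\rho_b=\tfrac12\bar{\mathbb E}\ell^2+O(\beta^{4d}).$$

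Let $\hat f$ be the estimator that forms the pilot from the first $\lfloor k/2\rfloor$ samples and minimizes the inconsistency of the remaining samples over $\mathcal B$. It does not depend on $\delta$.

**Theorem 1.**

1. *If $H$ is not $2p$-observable, there is $\delta>0$ such that $e^*(k,\delta)\ge1/2$ for all $k$. This holds even with $q=1$ and no switches.*
2. *If $H$ is $2p$-observable, there is $\delta_0>0$ such that, for all $k\ge2$ and $0<\delta\le\delta_0$,*
$$\tfrac14e^{-Ck\delta^{4p+2}}\le e^*(k,\delta)\le e(\hat f,k,\delta)\le Ce^{-ck\delta^{4p+2}}.$$
*Moreover, $\mathrm{MSE}(k)\asymp k^{-1/(2p+1)}$, and $\hat f$ attains this order.*

### C. Exact Limit and an Estimator Based on Chebyshev Centers

Fix $\eta\in(0,1/4)$ and $K>0$. Use the first $\lceil\eta k\rceil$ samples for the pilot. Let $\mathcal T_1$ be the next $\lceil\eta k\rceil$ times and $\mathcal T_2$ the rest. Define
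$$\mathcal X=\{x'\in\mathcal B:\ D_{\mathcal T_1}(x')\le K\delta^d,\ D_{\mathcal T_2}(x')\le K\delta^d\},\qquad Z(x')=\big(\langle\xi(t,x')^T\rangle_{\mathcal T_2}\big)_{|T|=d}.$$
The estimator $f^*_\delta$ returns

- $\bar x$, if $\mathcal X$ is empty;
- the Chebyshev center of $\mathcal X$, if $\operatorname{rad}(\mathcal X)\le\delta$;
- a minimizer of $\|Z(x')\|$ over $\mathcal X$, otherwise.

The following is our main result.

**Theorem 2.** *Consider any sequence of pairs $(k,\delta)$ with $\delta\to0$ and $\zeta\triangleq\gamma\sqrt k\,\delta^{2p+1}\to\zeta_\infty\in(0,\infty]$.*

1. *If $\zeta_\infty<\infty$, then $e^*(k,\delta)\to Q(\zeta_\infty)$.*
2. *If $\zeta_\infty=\infty$, then $-\zeta^{-2}\log e^*(k,\delta)\to1/2$.*

*For suitable $\eta,L,K$, the estimator $f^*_\delta$ comes arbitrarily close to these limits. Furthermore,*
$$\lim_{\delta\to0}\frac{r^*(\delta)}{\delta^{4p+2}}=\frac{16^p}{2\binom{2p}{p}^2}\ \min_{\|v\|=1}\ \sum_{|T|=2p+1}\ \prod_{i\in T}(H_iv)^2.\tag{8}$$

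**Remark 1.** None of these limits involves $q$. At high accuracy, reading $p$ sensors and altering one is as harmful as altering all $p$. Keeping the current measurements confidential therefore improves the convergence rate, whereas reducing $q$ to any positive value does not.

## IV. Limited Mobility and Dynamic Systems

### A. A Budget of Switches

**Theorem 3.** *For all $k\ge2$ and integers $s\ge0$,*
$$\mathrm{MSE}(k,s)\asymp\min\Big\{\frac{s+1}{k},\ k^{-1/(2p+1)}\Big\}.$$

Thus about $k^{2p/(2p+1)}$ switches, a vanishing fraction of all steps, already cause the full loss in rate. The attacker uses the past measurements to compute the fusion center's posterior on its location. It moves only when that posterior becomes informative.

### B. Filtering

Let $X$ solve
$$\mathrm dX(u)=FX(u)\,\mathrm du+B\,\mathrm d\mathsf W(u),\qquad u\in[0,1],\tag{9}$$
where $F$ is arbitrary, $B\ne0$, and $\mathsf W$ is a standard Brownian motion. The initial state is Gaussian, and $X(0)$, $\mathsf W$ and the sensor noise are independent. Replace $x$ in (1) by $x(t)=X(t/k)$. At time $t$ the attacker may know either the path of $X$ up to $t/k$ or the whole path.

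**Theorem 4.** *In both cases, as $k\to\infty$,*
$$\inf_f\sup_{\text{attacks}}\mathbb E\|\hat x-X(1)\|^2\asymp k^{-1/(2p+2)}.$$

For comparison, if there are no switches, applying $\operatorname{dec}$ to the mean of the last $\lceil\sqrt k\rceil$ samples gives an MSE of $O(k^{-1/2})$.

## V. Numerical Examples

Take three identical scalar sensors and $p=1$. When $x=\pm\delta$, let the attacker add $\mp3\delta$ to a freshly chosen random sensor. The vector of means is then a random permutation of $\pm(\delta,\delta,-2\delta)$.

The first and second moments are the same under both states, so the time averages used in [1] have the same limit. The first difference appears at order three, where $\mathbb E[y_1y_2y_3]=\mp2\delta^3$. Detecting it takes on the order of $\delta^{-6}$ samples.

The table evaluates (8) for $H_i=1$ and $p=q$, next to the exponent $(m-2q)\delta^2/2$ of [1].

| $m$ | $p$ | Constant set | Moving set, $\delta\to0$ |
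|---|---|---|---|
| 3 | 1 | $\delta^2/2$ | $2\delta^6$ |
| 5 | 1 | $3\delta^2/2$ | $20\delta^6$ |
| 5 | 2 | $\delta^2/2$ | $32\delta^{10}/9$ |

## VI. Conclusion and Future Work

A moving attack does not prevent consistent estimation. It slows convergence from $k^{-1/2}$ to $k^{-1/(4p+2)}$, and cross moments of simultaneous measurements attain the exact asymptotic limit. We have not determined the exponent at a fixed $\delta$, or the constants in Theorems 3 and 4. Our estimators also enumerate sensor subsets and solve nonconvex problems, so efficient implementations for large $p$ and $n$ remain to be found.

## Appendix A: Proofs of Lemmas 1–3

*Proof of Lemma 1.* Condition on $\mathcal F_{t-1}$ and pick $i\in S\setminus\mathcal C(t)$. Then $y_i(t)=z_i(t)$, while the other $y_j(t)$ are functions of $(z_j(t))_{j\ne i}$. The factor $\phi_i(y_i(t))$ therefore has mean zero and is independent of the others. ∎

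*Proof of Lemma 2.* Let $x'=\operatorname{dec}(y)$, with optimal set $\mathcal I$. The optimal residual is at most $\|w\|$. Among the $d$ indices given by (2) for $v=x'-x$, at least one lies in $\mathcal I$ and has $a_i=0$. For this index,
$$c_0\|x'-x\|\le|H_ix'-y_i|+|w_i|\le2\|w\|.$$

It follows that $\|\bar x-x\|^2\le4Y/(c_0^2k_0)$, where $Y=\sum_{t\le k_0}\|w(t)\|^2$ is chi-squared with $mk_0$ degrees of freedom. This gives the moment bound. Since $\mathbb Ee^{Y/4}=2^{mk_0/2}$, we also have $\mathbb P(Y>4mk_0)\le e^{-k_0/2}$. ∎

*Proof of Lemma 3.* (a) Put $\xi'=\xi-\alpha$. Expand
$$\alpha^{T\setminus J}\xi^J=\xi^J\prod_{i\in T\setminus J}(\xi_i-\xi'_i)$$
into terms $\pm\xi^A(\xi')^{T\setminus A}$. Because $|T|=2p+1$, either $|A|\ge p+1$ or $|T\setminus A|\ge p+1$. In the first case substitute $\xi'=\xi-\alpha$, and in the second substitute $\xi=\xi'+\alpha$. This yields the polynomial identity
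$$\alpha^{T\setminus J}\xi^J=\sum_{S\subseteq T,\ |S|\ge p+1}\alpha^{T\setminus S}\big(n_S\,\xi^S+n'_S\,(\xi')^S\big),\tag{10}$$
with integer coefficients bounded in terms of $p$. Averaging proves (a).

(b) Let $P_S(u)=\langle(\xi-u\alpha)^S\rangle$, so that $P_S'=-\sum_{i\in S}\alpha_iP_{S\setminus\{i\}}$. Take $|S|=2p$. By hypothesis, $P_S$ and its first $p-1$ derivatives are $O(\epsilon)$ at $u=0$ and at $u=1$.

The polynomial $P_S(u)-\alpha^Su^p(u-1)^p$ has these same $2p$ values and has degree at most $2p-1$. By Hermite interpolation, its coefficients are fixed linear combinations of these values. Thus, coefficient by coefficient,
$$P_S(u)=\alpha^Su^p(u-1)^p+O(\epsilon).\tag{11}$$
Comparing the coefficients of $u^{2p-1}$ gives $\sum_{i\in S}\alpha^{S\setminus\{i\}}\langle\xi_i\rangle=p\,\alpha^S+O(\epsilon)$, which is (b).

(c) By (11), $P_T'(u)=-d\,\alpha^Tu^p(u-1)^p+O(\epsilon\|\alpha\|)$ on $[0,1]$. Integrate, using $d\int_0^1u^p(1-u)^p\,\mathrm du=\binom{2p}{p}^{-1}$. ∎

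## Appendix B: Proof of Lemma 4

For $b=0$ no attack is needed, so assume $\beta>0$.

*Construction.* Define a polynomial $\pi$ and coefficients $\pi_0=1,\pi_1,\dots,\pi_p$ by
$$\pi(u)=\prod_{j=1}^p\Big(1-\frac u{2j-1}\Big)=\sum_{j=0}^p\pi_j\binom uj .$$
It vanishes at $1,3,\dots,2p-1$, and $\pi(d)=(-1)^p4^p/\binom{2p}{p}$.

Let $\tau_i=\tanh(b_iy_i)$, and let $\nu_i$ be the equal mixture of the densities of $\mathcal N(\pm b_i,1)$. Then $\mathcal N(b_i,1)$ has density $\nu_i(1+\tau_i)$. Set
$$\psi_i(y_i)=\frac{\tau_i}{1+\tau_i}\,\mathbf 1\{|y_i|\le\beta^{-1/2}\}.$$
Since $\nu_i$ is even and $\tau_i$ is odd, $\psi_i$ has mean zero under $\mathcal N(b_i,1)$. For $\beta\le1/4$, we have $|\psi_i|\le2\min\{\sqrt\beta,\ \beta|y_i|\}$.

Let $\mathcal A$ be the family of sets $A$ with $1\le|A|\le p$, and let $M=|\mathcal A|$. Define
$$\mu_b=\varphi_b\,(1+\Psi),\qquad \Psi=\sum_{A\in\mathcal A}\pi_{|A|}\psi^A=O(\sqrt\beta).\tag{12}$$

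*Implementation.* Let $\lambda$ be any probability vector on $\mathcal A$ whose entries are at least $1/(2M)$. The attacker draws $A\sim\lambda$ and reads the sensors in $A$. It replaces the measurement of $i=\min A$ with a sample whose density relative to $\mathcal N(b_i,1)$ is
$$1+\frac{\pi_{|A|}}{\lambda_A}\,\psi_i(\cdot)\prod_{j\in A\setminus\{i\}}\psi_j(z_j).$$
For small $\beta$ this is positive, and it integrates to one. Given $A$, the received vector has density
$$\varphi_b\,\big(1+\pi_{|A|}\psi^A/\lambda_A\big).\tag{13}$$
Averaging over $A$ gives $\mu_b$, whatever $\lambda$ is. The memoryless attack draws $A$ uniformly and independently at each step.

*Estimates.* Let $\nu=\prod_i\nu_i$. On the box $\|y\|_\infty\le\beta^{-1/2}$,
$$\mu_b=\nu\sum_{|A|\le p}\pi_{|A|}\tau^A\prod_{i\notin A}(1+\tau_i)=\nu\sum_S\pi(|S|)\,\tau^S .$$
Replacing $b$ by $-b$ changes the sign of $\tau$ and leaves $\nu$ unchanged. The terms with $|S|$ even sum to $1+O(\beta)$. The terms with $|S|$ odd and smaller than $d$ vanish. Since $\tau_i=b_iy_i(1+O(\beta))$ on the box, we obtain there
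$$\ell=\pi(d)\sum_{|T|=d}b^Ty^T+O(\beta^{d+1}\|y\|^d).\tag{14}$$

By (12), on all of $\mathbb R^m$ we have $|\ell|\le\beta\|y\|+1$ and $\sqrt{\mu_b\mu_{-b}}/\rho_b=\varphi_0\,(1+O(\sqrt\beta))$. The complement of the box therefore contributes $O(e^{-c/\beta})$ to $\bar{\mathbb E}\ell^2$ and to $\bar{\mathbb E}[\ell^4e^{|\ell|}]$. The monomials $y^T$ are orthonormal under $\varphi_0$. Hence (14) gives the stated second moment, as well as $\bar{\mathbb E}[\ell^4e^{|\ell|}]=O(\beta^{4d})$.

Finally, $\mu_{-b}(y)=\mu_b(-y)$, so $\ell$ is symmetric. Therefore
$$1/\rho_b=\bar{\mathbb E}e^{\ell}=\bar{\mathbb E}\cosh\ell=1+\tfrac12\bar{\mathbb E}\ell^2+O(\beta^{4d}).\qquad∎$$

## Appendix C: Proof of Theorem 1

### A. Preliminaries

Suppose two states at distance greater than $2\delta$ produce, under some attacks, data densities $P_+$ and $P_-$. Le Cam's inequalities [14, Ch. 2] state that, for every estimator, the average of the two probabilities of an error larger than $\delta$ is at least
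$$\frac12\int\min(P_+,P_-)\ \ge\ \frac14\Big(\int\sqrt{P_+P_-}\Big)^2.\tag{15}$$

**Lemma 5.** *If $b\in\mathbb R^j$ and $\beta=\|b\|$ is small enough, there is a randomized map that changes at most one coordinate and sends $\mathcal N(b,I)$ to $\mathcal N(-b,I)$.*

*Proof.* Let $\Delta=\varphi_{-b}-\varphi_b$ and $\Delta_i=\Delta\,\mathbf 1\{|y_i|=\|y\|_\infty\}$. Let $\omega(u)$ be the probability density proportional to $\exp(-(\frac12+\frac1{4j})u^2)$. Put $\Omega(y)=\prod_i\omega(y_i)$ and $\Pi_ig=\omega(y_i)\int g\,\mathrm dy_i$.

For $\beta\le1$, we have $|\Delta|\le2\beta\|y\|e^{\|y\|}\varphi_0$. Where $|y_i|=\|y\|_\infty$, we also have $\|y\|\le\sqrt j\,|y_i|$ and
$$\tfrac12\|y\|^2\ge\tfrac14y_i^2+\big(\tfrac12+\tfrac1{4j}\big)\sum_{i'\ne i}y_{i'}^2 .$$
Integrating over $y_i$ shows that $|\Pi_i\Delta_i|\le C\beta\Omega$. Define
$$g=\sum_i\Pi_i\Delta_i,\qquad E_i=(I-\Pi_i)(\Delta_i+\Pi_1\cdots\Pi_{i-1}g).$$
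Then $\int E_i\,\mathrm dy_i=0$. Since $\int g=0$, telescoping gives $\sum_iE_i=\Delta$ almost everywhere. Since $\Pi_i\Omega=\Omega$, we have $|E_i-\Delta_i|\le C\beta\Omega$.

Write $E_i^\pm$ for the positive and negative parts. As $\Omega\le C\min(\varphi_b,\varphi_{-b})$, for small $\beta$ we get
$$\sum_iE_i^-\le(\varphi_b-\varphi_{-b})^++\min(\varphi_b,\varphi_{-b})=\varphi_b .$$
Given $z\sim\varphi_b$, select $i$ with probability $E_i^-(z)/\varphi_b(z)$, and do nothing with the remaining probability. If $i$ is selected, resample that coordinate with density proportional to $E_i^+$, holding the others fixed. The result has density $\varphi_b-\sum_iE_i^-+\sum_iE_i^+=\varphi_{-b}$. ∎

### B. Main Body

*Part 1.* Choose a unit vector $v$ such that the support of $Hv$ is a disjoint union $A_1\cup A_2$ with $|A_1|,|A_2|\le p$. Let $\delta$ be small. When $x=2\delta v$, apply Lemma 5 on $A_1$ at every step. When $x=-2\delta v$, apply it on $A_2$. The data have the same law in both cases, and the first bound in (15) equals $1/2$.

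*Part 2.* Apply Lemma 4 to the states $\pm2\delta v$, for any unit vector $v$. Then (15) gives $e^*(k,\delta)\ge\frac14\rho_b^{2k}\ge\frac14e^{-Ck\delta^{2d}}$. Taking $\delta=\delta_0k^{-1/(2d)}$ gives $\mathrm{MSE}(k)\ge ck^{-1/d}$.

For the upper bound, take $x',x''\in\mathcal B$. Apply Lemma 3(a) with $J=\emptyset$, $\alpha=\theta(x'')-\theta(x')$, and $T$ given by (2). Together with (4), this yields
$$\|x'-x''\|^d\le C\max\{D_{\mathcal T}(x'),D_{\mathcal T}(x'')\}.\tag{16}$$
On the event $x\in\mathcal B$, the output of $\hat f$ therefore satisfies $\|\hat x-x\|^d\le CD_{\mathcal T}(x)$. Now (6) and Lemma 2 give the probability bound.

By (6), this event contributes $O(k^{-1/d})$ to the MSE. On its complement, $\|\hat x-x\|\le R+\|\bar x-x\|$, which contributes $O(e^{-ck})$ by Lemma 2 and the Cauchy–Schwarz inequality. ∎

## Appendix D: Proof of Theorem 2

### A. Supporting Lemma

The following is a variant of the martingale central limit theorem, proved by Lindeberg's method.

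**Lemma 6.** *Let $Y_1,\dots,Y_N$ be martingale differences bounded by a fixed constant, and let $V\in[0,1]$ be known at time zero. Suppose $N\to\infty$, $\iota\to0$, $u\to u_\infty\in(0,\infty]$ and $u/\sqrt N\to0$. Set*
$$P_N=\mathbb P\Big(\sum_tY_t\ge u\sqrt N,\ \ \Big|\frac1N\sum_tY_t^2-V\Big|\le\iota\Big).$$
*Uniformly over such martingales, $\limsup P_N\le Q(u_\infty)$ if $u_\infty<\infty$, and $P_N\le e^{-(1-o(1))u^2/2}$ if $u_\infty=\infty$.*

*Proof.* For large $N$, the product $\prod_t(1+uY_t/\sqrt N)$ is positive and has mean one. Use $\log(1+y)\ge y-y^2/2-|y|^3$ for $|y|\le1/2$. On the event in question, the logarithm of the product is at least $u^2-(1+\iota)u^2/2-O(u^3/\sqrt N)$. Markov's inequality proves the second claim.

For the first, fix $0<u'<u''<u_\infty$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $u'$ and to $1$ above $u''$. The function $U(h,y)=\mathbb E\chi(y+\sqrt h\,w_0)$ has bounded derivatives for $h\ge0$ and satisfies $U_h=U_{yy}/2$.

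Enlarge $\iota$ so that $Y_t^2/N\le\iota$. Let
$$h_t=V+2\iota-\frac1N\sum_{j\le t}Y_j^2,\qquad M_t=\frac1{\sqrt N}\sum_{j\le t}Y_j .$$
Stop at the first $t$ with $h_t<\iota$, or at $N$. Up to and including that time, $h_t\ge0$. By Taylor's formula, each increment of $U(h_t,M_t)$ is a martingale difference plus $O(N^{-3/2})$. The stopped value thus has mean at most $Q(u'/\sqrt{1+2\iota})+O(N^{-1/2})$.

On the event in question, the process reaches time $N$ with $h_N\le3\iota$, and $M_N\ge u''$ for large $N$. The stopped value is then at least $1-O(\iota)$. Apply Markov's inequality and let $u'\uparrow u_\infty$. ∎

### B. Converse

Let $v$ attain the minimum in (7). Apply Lemma 4 to the states $\pm(1+\delta)\delta v$, so that $b=(1+\delta)\delta Hv$. Then $k\bar{\mathbb E}\ell^2\sim\zeta^2$ and $-k\log\rho_b\sim\zeta^2/2$. With independent copies $\ell_t$ of $\ell$, the first bound in (15) reads
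$$e^*(k,\delta)\ge\tfrac12\,\rho_b^k\ \bar{\mathbb E}\exp\Big(-\Big|\sum_{t\le k}\ell_t\Big|\Big).$$

If $\zeta_\infty<\infty$, then $k\bar{\mathbb E}\ell^4\to0$. By Lyapunov's central limit theorem, the right side tends to
$$\tfrac12e^{-\zeta_\infty^2/2}\,\mathbb Ee^{-\zeta_\infty|w_0|}=Q(\zeta_\infty).$$
If $\zeta_\infty=\infty$, Jensen's inequality bounds the expectation below by $e^{-O(\zeta)}$. Hence $e^*(k,\delta)\ge e^{-(1+o(1))\zeta^2/2}$.

### C. Achievability

Fix $\eta,L,K$. By Lemma 2 and (6),
$$\mathbb P(x\notin\mathcal X)\le e^{-\eta k/2}+Ce^{-c\eta K^2\zeta^2},\tag{17}$$
where $c$ and $C$ do not depend on $K$. It remains to bound the probability of
$$\mathcal E=\{x\in\mathcal X,\ \|\hat x-x\|>\delta\}.$$
On $\mathcal E$ the estimator uses its third rule. Thus $\operatorname{rad}(\mathcal X)>\delta$, $\hat x\in\mathcal X$ and $\|Z(\hat x)\|\le\|Z(x)\|$. By (16), $\mathcal X$ has diameter $O(\delta)$. The estimates in Steps 1–3 hold deterministically on $\mathcal E$.

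*Step 1: $\mathcal X$ consists of two small clusters.* We claim that if $x',x''\in\mathcal X$ and $\|x'-x''\|\ge\delta/2$, then for every $i$,
$$b_i\triangleq\langle v_i\rangle_{\mathcal T_1}-\tfrac12\big(\theta_i(x')+\theta_i(x'')\big)=O(\delta^2).\tag{18}$$

Put $\alpha=\theta(x'')-\theta(x')=O(\delta)$. By (2) and (4), there is a set $T$ of $d$ indices with $|\alpha_i|\ge c\delta$. Apply Lemma 3(b) with $\epsilon=K\delta^d$ and $S=T\setminus\{j\}$, and divide by $\alpha^S$:
$$\sum_{i\in T\setminus\{j\}}b_i/\alpha_i=O(\delta)\qquad\text{for every }j\in T.$$
Summing over $j$ gives $\sum_{i\in T}b_i/\alpha_i=O(\delta)$. Subtracting then gives $b_j=O(\delta^2)$ for $j\in T$.

For $j\notin T$, use $S=S'\cup\{j\}$ with $S'\subset T$ and $|S'|=2p-1$. This gives $\alpha^{S'}b_j=O(\delta^d)$, and (18) follows.

Every $x'\in\mathcal X$ is at distance at least $\delta/2$ from one of $x$ and $\hat x$. Compare (18) for that pair with (18) for the pair $(x,\hat x)$. By (2) and (4), $x'$ lies within $O(\delta^2)$ of the other point. Consequently $\delta<\operatorname{rad}(\mathcal X)\le\frac12\|\hat x-x\|+O(\delta^2)$, that is,
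$$\|\hat x-x\|\ge2\delta-O(\delta^2).\tag{19}$$

*Step 2: An error requires a large fluctuation in a direction fixed in advance.* Define
$$\tilde\alpha=2\big(\langle v\rangle_{\mathcal T_1}-\theta(x)\big),\qquad \Delta=(-1)^p\binom{2p}{p}^{-1}(\tilde\alpha^T)_{|T|=d}.$$
Let $g=\Delta/\|\Delta\|$, or a fixed unit vector if $\Delta=0$. These quantities are defined on every outcome and are determined before $\mathcal T_2$ begins.

On $\mathcal E$, (18) gives $\theta(\hat x)-\theta(x)=\tilde\alpha+O(\delta^2)$. Lemma 3(c), applied on $\mathcal T_2$, then gives
$$Z(\hat x)=Z(x)-\Delta+O(\delta^{d+1}).$$
Both $Z(x)$ and $\Delta$ are $O(\delta^d)$. By (4), (7) and (19), $\|\Delta\|\ge2\gamma\kappa^d\delta^d(1-O(\delta))$. Expanding $\|Z(\hat x)\|^2\le\|Z(x)\|^2$ yields
$$g\cdot Z(x)\ge\gamma\kappa^d\delta^d(1-O(\delta)).\tag{20}$$
The left side equals $\langle Y_t\rangle_{\mathcal T_2}$, where $Y_t=\sum_{|T|=d}g_T\,\xi(t,x)^T$. By Lemma 1, the $Y_t$, $t\in\mathcal T_2$, are bounded martingale differences.

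*Step 3: On $\mathcal E$, the variance is not inflated.* We first show that for $1\le|J|\le2d$ and $l\in\{1,2\}^J$,
$$\Big\langle\prod_{i\in J}\xi_{i,l_i}(t,x)\Big\rangle_{\mathcal T_2}=O(\delta).\tag{21}$$
For $|J|>p$, this follows from $x\in\mathcal X$.

For $|J|\le p$, extend $J$ to a set $T$ of size $d$ using indices with $|\theta_i(\hat x)-\theta_i(x)|\ge c\delta$. Put $l_i=1$ outside $J$. Apply Lemma 3(a) to the variables $\xi_{i,l_i}(t,x)$, with $\alpha_i=\theta_{i,l_i}(\hat x)-\theta_{i,l_i}(x)$. Its hypothesis holds because $x,\hat x\in\mathcal X$. The average in (21) is then $O(\delta^d/\delta^{d-|J|})=O(\delta)$.

Let $V_i=\theta_{i,2}(x)-\theta_i(x)^2$. Clipping does not increase variance, so $0\le V_i\le1$. Moreover,
$$\xi_i^2=V_i+\xi_{i,2}-2\theta_i(x)\xi_i .$$
Hence $\xi^T\xi^{T'}$ equals $\mathbf 1\{T=T'\}\prod_{i\in T}V_i$ plus a bounded linear combination of the products in (21). It follows that
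$$\langle Y_t^2\rangle_{\mathcal T_2}=V+O(\delta),\qquad V=\sum_{|T|=d}g_T^2\prod_{i\in T}V_i\le1.\tag{22}$$
The quantity $V$ is also determined before $\mathcal T_2$ begins.

*Step 4: Conclusion.* By (20) and (22), $\mathcal E$ is contained in the event of Lemma 6 with $N=|\mathcal T_2|$, $\iota=O(\delta)$ and $u\sim\kappa^d\sqrt{1-2\eta}\,\zeta$. All bounds are uniform over states and attacks.

If $\zeta_\infty<\infty$, then together with (17),
$$\limsup e(f^*_\delta,k,\delta)\le Q\big(\kappa^d\sqrt{1-2\eta}\,\zeta_\infty\big)+Ce^{-c\eta K^2\zeta_\infty^2}.$$
Let $K\to\infty$, and then $L\to\infty$ and $\eta\to0$.

If $\zeta_\infty=\infty$, choose $K$ with $c\eta K^2\ge1$. Since $\zeta^2=o(k)$,
$$\liminf\ -\zeta^{-2}\log e(f^*_\delta,k,\delta)\ge\kappa^{2d}(1-2\eta)/2 .$$
The right side tends to $1/2$ as $L\to\infty$ and $\eta\to0$.

Finally, an estimator may be chosen separately for each $k$. Hence $r^*(\delta)=\liminf_k-k^{-1}\log e^*(k,\delta)$, which is finite for small $\delta$ by Theorem 1. Given any sequence $\delta_j\to0$, choose $k_j\ge j\delta_j^{-2d}$ such that $-k_j^{-1}\log e^*(k_j,\delta_j)$ is within $\delta_j^{2d+1}$ of $r^*(\delta_j)$. Part 2, applied to $(k_j,\delta_j)$, gives (8). ∎

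## Appendix E: Proof of Theorem 3

*Upper bound.* By Theorem 1, it suffices to attain $O((s+1)/k)$ when $k\ge N\triangleq4(s+1)$. Form $N$ consecutive blocks of length $\lfloor k/N\rfloor$. Apply $\operatorname{dec}$ to each block mean, and return the coordinatewise median.

In a block $j$ without a switch, the error is at most $2\|\bar w_j\|/c_0$, where $\bar w_j$ is the mean noise of the block. In each coordinate, at least $N/2$ blocks have an absolute error as large as that of the median. At least $N/4$ of those contain no switch. Therefore
$$\|\hat x-x\|^2\le\frac{16}{c_0^2N}\sum_j\|\bar w_j\|^2,$$
and the right side has mean $O((s+1)/k)$.

*Lower bound.* We generate independent samples from $\mu_b$ with few switches. Start with the uniform vector $\lambda=\lambda^0$ on $\mathcal A$, and draw $A\sim\lambda^0$. At each step, attack as in (13) with the current $A$ and $\lambda$. After $y(t)$ is received, compute
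$$\lambda'_{A'}=\frac{\lambda_{A'}+\pi_{|A'|}\psi^{A'}(y(t))}{1+\Psi(y(t))},\qquad A'\in\mathcal A.$$
If every entry is at least $1/(2M)$, keep $A$ and set $\lambda=\lambda'$. Otherwise *reset*: set $\lambda=\lambda^0$ and redraw $A\sim\lambda^0$.

By Bayes' rule and induction, $\lambda$ is a function of the past received data and is the conditional law of $A$ given those data. By (13), the conditional density of $y(t)$ given the past received data is therefore $\mu_b$. So the $y(t)$ are independent with density $\mu_b$.

Given the past received data, $\lambda'$ has mean $\lambda$. Also $\|\lambda'-\lambda\|\le C\beta\|y(t)\|$. Each update thus raises the mean of $\|\lambda-\lambda^0\|^2$ by at most $C\beta^2$, while each reset lowers $\|\lambda-\lambda^0\|^2$ by at least $(2M)^{-2}$. The expected number of resets is consequently at most $Ck\beta^2$.

If reset number $s+1$ is called for, let the attacker keep its set and stop altering data. This attack respects the budget. By Markov's inequality, its data law is within total variation distance $Ck\beta^2/(s+1)$ of $\mu_b^{\otimes k}$.

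For the states $\pm2\delta v$ with $\|v\|=1$, (15) now bounds the worst error probability below by
$$\tfrac14e^{-Ck\delta^{2d}}-\frac{Ck\delta^2}{s+1}.$$
This is at least $1/8$ when $\delta^2=c\min\{(s+1)/k,\ k^{-1/d}\}$ with $c$ small. Hence $\mathrm{MSE}(k,s)\ge\delta^2/8$. ∎

## Appendix F: Proof of Theorem 4

Let $N$ be the largest power of two not exceeding $k^{d/(d+1)}$, and let $\delta=\sqrt{N/k}$. Then $\delta^2\asymp k^{-1/(2p+2)}$ and $N\delta^{2d}\asymp1$. Take $k$ large enough that $2N\le k$.

Write $\operatorname{osc}_I$ for the diameter of a path over $I$. The Brownian oscillations and $\sup_u\|X(u)\|$ have Gaussian tails. Hence (9) implies that, for every interval $I\subseteq[0,1]$ of length $h$,
$$\mathbb P(\operatorname{osc}_IX>u\sqrt h)\le Ce^{-cu^2}.\tag{23}$$

*Lower bound.* Let $u_0=1-N/k$. For $u\ge u_0$, write
$$X(u)=e^{F(u-u_0)}X(u_0)+\tilde X(u).$$
The process $\tilde X$ is centered Gaussian and independent of the past. As $k\to\infty$, $\tilde X(1)/\delta$ converges in law to $\mathcal N(0,BB^\top)$, and $\sup_u\|\tilde X(u)\|/\delta$ is bounded in probability. For suitable constants, the event
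$$\|\tilde X(1)\|>c\delta,\qquad \sup_u\|\tilde X(u)\|\le C\delta\tag{24}$$
therefore has probability at least $1/2$.

The attacker acts only during the last $N$ steps. It centers $z(t)$ at $He^{F(t/k-u_0)}X(u_0)$ and applies Lemma 4 with $b(t)=H\tilde X(t/k)$, whenever $\|b(t)\|$ is small enough. This attack is causal.

Reveal to the estimator everything up to time $u_0$, together with the unordered pair of paths $\{\tilde X,-\tilde X\}$. The two signs are equally likely. On the event (24), the corresponding final states are more than $2c\delta$ apart, and
$$\prod_t\rho_{b(t)}\ge e^{-CN\delta^{2d}}\ge c'>0.$$
Applying (15) conditionally bounds the MSE below by a constant multiple of $\delta^2$.

*Upper bound.* Include the whole path of $X$ in $\mathcal F_0$. Let $\mathcal T$ be the last $N$ times, and form the pilot from the preceding $N$. By the proof of Lemma 2 and (23), $x(t)\in\mathcal B$ for all $t\in\mathcal T$, except with probability $e^{-N/2}+Ce^{-c/\delta^2}$. Our estimate will lie in $\mathcal B$, and $\mathbb E\|\bar x-x(k)\|^4\le C$. The exceptional event thus contributes $o(\delta^2)$ to the MSE.

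For $0\le j\le\log_2N$, split $\mathcal T$ into $2^j$ equal intervals, said to be of level $j$. The *score* of a path $x':\mathcal T\to\mathbb R^n$ is the least $\Gamma\ge1$ such that
$$\operatorname{osc}_Ix'\le\Gamma(j+1)\sqrt{|I|/k},\qquad \Big|\sum_{t\in I}\xi(t,x'(t))^S\Big|\le\Gamma(j+1)\sqrt{|I|}\tag{25}$$
for every $j$, every interval $I$ of level $j$, and all $p+1\le|S|\le d$. The estimator selects a $\mathcal B$-valued path $\hat x(\cdot)$ of least score and returns $\hat x(k)$.

From now on, let $\Gamma$ be the score of the true path. By Lemma 1, the Azuma–Hoeffding inequality and (23),
$$\mathbb P(\Gamma>u)\le C\sum_j2^je^{-cu^2(j+1)^2}\qquad(u\ge1),$$
so $\mathbb E\Gamma^2\le C$. Outside the exceptional event, both the true and the selected path satisfy (25) with this $\Gamma$.

Put $\alpha(t)=\theta(\hat x(t))-\theta(x(t))$, fix $|T|=d$, and sum the identity (10), with $J=\emptyset$, over $t\in\mathcal T$. Each resulting term is a multiple of $\sum_t\omega(t)\xi(t)^S$, where $\omega(t)=\alpha(t)^{T\setminus S}$ and $\xi(t)$ is evaluated along one of the two paths. The weight $\omega$ is bounded. By (4) and (25), its oscillation on an interval $I$ of level $j$ is at most $C\Gamma(j+1)\sqrt{|I|/k}$.

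Let $\omega_j$ be $\omega$ frozen at the left endpoint of each interval of level $j$. Then $\omega=\omega_0+\sum_{j\ge1}(\omega_j-\omega_{j-1})$. By (25), $\omega_0$ contributes at most $C\Gamma\sqrt N$ to the sum. The difference at level $j$ is constant on each of $2^j$ intervals, so it contributes at most
$$2^j\cdot C\Gamma j\sqrt{2^{-j}N/k}\cdot\Gamma(j+1)\sqrt{2^{-j}N}\le C\Gamma^2j^2N/\sqrt k .$$
Summing over $j$ gives
$$|\langle\alpha(t)^T\rangle_{\mathcal T}|\le C\Gamma^2\big(N^{-1/2}+k^{-1/2}\log^3N\big)\le C\Gamma^2\delta^d.\tag{26}$$

Let $\varepsilon=\|\hat x(k)-x(k)\|$, and choose $T$ by (2) for $v=\hat x(k)-x(k)$. Each path oscillates by at most $\Gamma\delta$ on $\mathcal T$. Suppose that $\varepsilon$ exceeds a sufficiently large multiple of $\Gamma\delta$. Then, for $i\in T$, the quantity $H_i(\hat x(t)-x(t))$ has constant sign on $\mathcal T$ and magnitude at least $c_0\varepsilon/2$.

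By (4), the left side of (26) is then at least $(\kappa c_0\varepsilon/2)^d$, so $\varepsilon\le C\Gamma^{2/d}\delta$. In either case $\varepsilon\le C\Gamma\delta$, and the MSE is $O(\delta^2)$. ∎

## References

[1] X. Ren, Y. Mo, J. Chen, and K. H. Johansson, "Secure state estimation with Byzantine sensors: A probabilistic approach," *IEEE Trans. Autom. Control*, 2020. arXiv:1903.05698.

[2] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, 2014.

[3] S. Mishra, Y. Shoukry, N. Karamchandani, S. Diggavi, and P. Tabuada, "Secure state estimation against sensor attacks in the presence of noise," arXiv:1510.02462.

[4] Y. Nakahira and Y. Mo, "Attack-resilient $\mathcal H_2$, $\mathcal H_\infty$, and $\ell_1$ state estimator," arXiv:1803.07053.

[5] Y. H. Chang, Q. Hu, and C. J. Tomlin, "Secure estimation based Kalman filter for cyber-physical systems against adversarial attacks," arXiv:1512.03853.

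[6] Z. Li, M. U. B. Niazi, C. Liu, Y. Mo, and K. H. Johansson, "Secure state estimation against sparse attacks on a time-varying set of sensors," *IFAC World Congress*, 2023.

[7] S. Z. Yong, M. Zhu, and E. Frazzoli, "Resilient state estimation against switching attacks on stochastic cyber-physical systems," *IEEE Conf. Decision and Control*, 2015.

[8] A. Chattopadhyay and U. Mitra, "Security against false data injection attack in cyber-physical systems," arXiv:1807.11624.

[9] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, 1964.

[10] Z. Liu, J. Park, T. Rekatsinas, and C. Tzamos, "On robust mean estimation under coordinate-level corruption," *ICML*, 2021. arXiv:2002.04137.

[11] S. Kotekal and C. Gao, "Optimal estimation of the null distribution in large-scale inference," arXiv:2401.06350.

[12] P. Heinrich and J. Kahn, "Strong identifiability and optimal minimax rates for finite mixture estimation," *Ann. Statist.*, 2018.

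[13] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, 2020.

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
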